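\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title[Jittered sampling and a nonlocal honeycomb theorem]{On the optimal small-scale repulsion of jittered sampling and a nonlocal honeycomb theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the strongest small-scale repulsion that jittered sampling on the two-dimensional sphere can have. For every fixed $s$ below an absolute constant, the infimum of the expected pair correlation statistic over all measurable equal-area partitions converges to the value given by the regular hexagon. This follows from a honeycomb theorem for nonlocal perimeters in the plane. It holds for every radially nonincreasing kernel that is sufficiently concentrated near the origin, with no assumption on the number or the shape of the cells. In particular, it covers fractional perimeters of order close to one and the heat content for small times. The thresholds are not explicit.
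\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal A=\{A_1,\dots,A_N\}$ be a partition of the unit sphere $\mathbb S^2$ into measurable sets of equal area, and choose one uniform point $x_i$ in each $A_i$, independently. This determinantal point process is called \textit{jittered sampling} (see e.g.\ \cite{BGKZ}). Its repulsion is measured by the \textit{pair correlation statistic}
$$G_{s,N}=\frac1N\,\#\left\{(i,j): i\neq j,\ \vartheta(x_i,x_j)\le \frac{s}{\sqrt N}\right\},$$
where $\vartheta$ is the geodesic distance. For i.i.d.\ points, $\mathbb E[G_{s,N}]$ tends to $s^2/4$. Manskova \cite{Man} showed that for sufficiently regular partitions and small $s$ the expectation has order $s^3$, with a coefficient proportional to the total perimeter. She evaluated this perimeter for Leopardi's partition \cite{Leo}, and obtained the lower bound $s^3/(6\pi)+O(s^4)$ by comparing each cell with a spherical cap. Caps do not tile the sphere, so this leaves open which partitions are the most repulsive.

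We answer this question on an interval $0<s\le s_0$. We prove in Theorem \ref{thm:sphere} that for such $s$
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\ \inf_{\mathcal A}\ \mathbb E[G_{s,N}]=\frac{\sqrt[4]{12}}{6\pi^{3/2}}\,s^3-\frac{9-\sqrt3\,\pi}{192\pi^2}\,s^4 .
\end{equation}
There is no error term in $s$. The right-hand side is the value for the regular hexagon.

Behind \eqref{eq:intro} is a planar problem about the \textit{nonlocal perimeter}
$$P_K(A)=\int_A\int_{\R^2\setminus A}K(|x-y|)\dd y\dd x .$$
By the honeycomb theorem of Hales \cite{Hales}, regular hexagons have the least average perimeter among partitions of the plane into cells of unit area. Theorem \ref{thm:main} gives the same conclusion for $P_K$, with a quadratic stability term, whenever $K$ is nonincreasing and
\begin{equation}\label{eq:cond}
K(\rho_0)\le\delta_0\int_0^{\rho_0}t^2K(t)\dd t .
\end{equation}
Here $\rho_0,\delta_0>0$ are absolute constants. They come from compactness arguments, and we do not compute them. Condition \eqref{eq:cond} holds for all kernels of range less than $\rho_0$, for the fractional kernel $t^{-2-\kappa}$ with $1-\delta_0\rho_0^3\le\kappa<1$, and for the heat kernel at small times.

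Nonlocal versions of the honeycomb problem were studied by Cesaroni and Novaga \cite{CN2} and by Cesaroni, Fragal\`a, and Novaga \cite{CFN}, who proved existence results for optimal lattice tilings. To our knowledge, the optimality of the hexagon for the kernels above was not known even among lattice tilings. For a single hexagon of given area, the regular one can fail to be optimal when $K$ is the indicator function of a suitable interval \cite{BBF}. Honeycomb problems for other energies are treated in \cite{BPT,Spec}, and quantitative forms of the theorem of Hales in \cite{CM,CDM}.

Convergence of nonlocal perimeters to the classical one can only identify the first term in \eqref{eq:intro}. The second term comes from the triple junctions, where the problem stays nonlocal however short the range is. In the following sections we first solve the problem at one junction. We then compare an almost minimal partition with a polygonal network, losing nothing but the exact contribution of the junctions. Finally, we apply the hexagonal inequality of Hales to this network and return to the sphere.

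\section{Preliminaries and Notation}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the area of a set and for the length of a curve, and $B(x,R)$ for an open disc, with $B_R=B(0,R)$. A \textit{kernel} is a nonincreasing function $K\colon(0,\infty)\to[0,\infty)$ with $\int_{\R^2}\min(1,|z|)K(|z|)\dd z<\infty$. The regular hexagon of unit area is denoted by $H$, and its perimeter by $h=2\sqrt[4]{12}=3.72\ldots$ We put
$$\alpha(A)=\inf\{|A\triangle H'|: H'\text{ congruent to }H\}.$$

Most of the work concerns the function
$$k_\rho=\frac{3}{2\rho^3}\one_{B_\rho},\qquad\text{for which}\quad \int k_\rho(z)(z_1)_+\dd z=1 .$$
Let $I_\rho(A,B)=\int_A\int_Bk_\rho(x-y)\dd y\dd x$ and $P_\rho(A)=I_\rho(A,A^c)$. By the Riesz rearrangement inequality, discs minimise $P_\rho$ for a given area. Hence
\begin{equation}\label{eq:iso}
P_\rho(A)\ge c\min\left(|A|^{1/2},|A|/\rho\right)\qquad\text{if }|A|<\infty .
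\end{equation}

A \textit{labelling} is a measurable map $\ell\colon\R^2\to\{0,1,2,\dots\}$. Its \textit{cells} are the sets $A_i=\{\ell=i\}$. Its energy in a set $U$ is
$$E(\ell;U)=\int_Ue_\ell(x)\dd x,\qquad e_\ell(x)=\frac12\int k_\rho(z)\,\one\left[\ell(x+\tfrac z2)\neq\ell(x-\tfrac z2)\right]\dd z .$$
We have $e_\ell\le C/\rho$, and $E(\ell)=E(\ell;\R^2)$ satisfies $2E(\ell)=\sum_iP_\rho(A_i)$. If $\ell=\ell'$ outside a bounded set, then $E(\ell)-E(\ell')$ means $\int(e_\ell-e_{\ell'})$, even when both energies are infinite.

A \textit{cone} is a labelling $Y$ whose nonempty cells $Y_i$ are the whole plane, or two half-planes, or three sectors of angle $2\pi/3$. In the last case we call it a \textit{t}\textit{riple cone}. For a locally finite union of segments $\Gamma$ we define
$$\bar e_\Gamma(x)=\frac12\int k_\rho(z)\,\#\left(\Gamma\cap[x-\tfrac z2,x+\tfrac z2]\right)\dd z .$$
This function is additive in $\Gamma$, and $\int\bar e_\Gamma=|\Gamma|$. If $\Gamma$ is the interface of $\ell$, then $e_\ell\le\bar e_\Gamma$, with equality where the interface is straight.

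\begin{lemma}\label{lem:hex}
Let $\gamma=(9-\sqrt3\,\pi)/32$. Then $P_\rho(H)=h-4\gamma\rho$ for $\rho\le1/2$. For a triple cone $Y$ with interface $\Gamma$ we have $\int(\bar e_\Gamma-e_Y)=\gamma\rho$.
\end{lemma}
\begin{proof}
Write $z\in B_\rho$ as $z=p\tau+q\tau'$, where $p,q\ge0$ and $\tau,\tau'$ are consecutive unit side directions of $H$. Then $H\cap(H+z)$ is a centrally symmetric equiangular hexagon with sides $h/6-p$, $h/6-q$, $h/6$. This gives
$$|H\setminus(H+z)|=\frac{\sqrt3}{2}\left(\frac h3(p+q)-pq\right),$$
and integration against $k_\rho$ proves the first formula. By scaling, the integral in the second formula is a constant times $\rho$. The honeycomb has length $h/2$ and two junctions per cell, so the constant is $\gamma$.
\end{proof}

\section{Triple junctions}

Cesaroni and Novaga \cite{CN1} proved that the triple cone is minimal for fractional perimeters of order close to one. We need its minimality for $k_\rho$, with a remainder. After a Steiner symmetrisation, the problem reduces to one for a single set, as in the expansion moves of \cite{BVZ}. That problem is solved by a nonlocal calibration in the sense of Cabr\'e \cite{Cab} and Pagliari \cite{Pag}.

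Let $f$ be a function whose level sets are null. An \textit{inversion} of a set $B$ is a pair $(x,x')$ with $x\in B$, $x'\notin B$, and $f(x')<f(x)$. Let $\iota_B$ be the indicator function of the inversions. Almost everywhere,
\begin{equation}\label{eq:inv}
|\one_B(x)-\one_B(x')|=\sgn(f(x')-f(x))\left(\one_B(x)-\one_B(x')\right)+2\iota_B(x,x')+2\iota_B(x',x).
\end{equation}
If $f$ is linear, then $\int k_\rho\sgn f=0$. For bounded $B\triangle B'$ we therefore get
\begin{equation}\label{eq:flat}
E(\one_{B'})-E(\one_B)=2\iint k_\rho(x-x')(\iota_{B'}-\iota_B)\dd x\dd x' .
\end{equation}

\begin{prop}\label{prop:cone}
Let $Y$ be a cone with two or three cells and with vertex at the origin. Let $\ell$ use the same labels as $Y$ and agree with $Y$ outside $B_R$, where $R\ge\rho$. Put $D=E(\ell)-E(Y)$ and $\omega_i(z)=|\{x\in A_i:x+z\notin A_i\}|$. Then for each label $i$,
\begin{equation}\label{eq:cone}
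\int_{Y_i}k_\rho(z)\,\omega_i(z)\dd z\le2D\qquad\text{and}\qquad\int_{A_i}\dist(x,Y_i)\dd x\le CR^2D .
\end{equation}
In particular, $D\ge0$.
\end{prop}
\begin{proof}
For two cells, the first inequality follows from \eqref{eq:flat}. For three cells, we may assume that $i=1$ and that, with $f(x)=x_2+|x_1|/\sqrt3$,
$$Y_1=\{f>0,\ x_1<0\},\qquad Y_2=\{f>0,\ x_1>0\},\qquad Y_3=\{f<0\}.$$

Denote by $A_i^t$ the horizontal section of $A_i$ at height $t$. Define $a(t)$ and $b(t)$ by
$$\int\left(\one_{A_1^t}-\one_{(-\infty,-a(t))}\right)=0,\qquad\int\left(\one_{A_2^t}-\one_{(b(t),\infty)}\right)=0 ,$$
and put $w(t)=(a(t)+b(t))/2=|A_3^t|/2$. Let $\ell^*$ have the label $3$ on $B=\{|x_1|<w(x_2)\}$. Outside $B$, let it have the label $1$ for $x_1<0$ and the label $2$ for $x_1>0$. Then $\ell^*=Y$ outside a bounded set. We mark all quantities related to $\ell^*$ by a star.

Let $\omega_i(z;t)$ be the length of the section at height $t$ of the set defining $\omega_i(z)$, and let $\bar z=(-z_1,z_2)$. The integral of a positive part is at least the positive part of the integral, so
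$$\omega_1(z;t)\ge(z_1+a(t+z_2)-a(t))_+,\qquad\omega_2(\bar z;t)\ge(z_1+b(t+z_2)-b(t))_+ .$$
On the other hand, $\omega_1^*(z;t)=\omega_2^*(\bar z;t)=(z_1+w(t+z_2)-w(t))_+$. By convexity,
$$q(z,t):=\omega_1(z;t)+\omega_2(\bar z;t)-2\omega_1^*(z;t)\ge0 .$$
The one-dimensional Riesz inequality gives $\int k_\rho(z)(\omega_3(z;t)-\omega_3^*(z;t))\dd z_1\ge0$ for all $t$ and $z_2$. It follows that
\begin{equation}\label{eq:step1}
E(\ell)-E(\ell^*)\ge\frac12\iint k_\rho(z)q(z,t)\dd z\dd t\ge\frac12\int_{Y_1}k_\rho\cdot(\omega_1-2\omega_1^*) .
\end{equation}

Next, put $\beta(x,x')=1$ if $x_1x_1'>0$, and $\beta(x,x')=1/2$ otherwise. Then
$$\one[\ell^*(x)\neq\ell^*(x')]=\beta\,|\one_B(x)-\one_B(x')|+(1-\beta)\left(2-\one_B(x)-\one_B(x')\right).$$
The same formula holds for $Y$ with $Y_3$ in place of $B$, and $Y_3$ has no inversions. By \eqref{eq:inv},
$$E(\ell^*)-E(Y)=2\iint k_\rho(x-x')\,\beta\,\iota_B\dd x\dd x'+\int(\one_B-\one_{Y_3})\,\mathcal K\dd x,$$
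where
$$\mathcal K(x)=\int k_\rho(x-x')\left[\beta\sgn(f(x')-f(x))-(1-\beta)\right]\dd x' .$$
Translate $Y$ vertically so that $x$ lies on the boundary of its third cell. The bracket equals $1$ and $-1$ on the two sectors adjacent to $x$, and $0$ on the remaining sector. These two sectors are exchanged by a reflection fixing $x$, so $\mathcal K=0$.

If $z\in Y_1$ and $x$ is counted in $\omega_1^*(z)$, then $(x+z,x)$ is an inversion of $B$ with $\beta=1$. Hence $E(\ell^*)-E(Y)\ge2\int_{Y_1}k_\rho\omega_1^*$. Adding \eqref{eq:step1} proves the first inequality.

For the second one, let $\tau$ be a unit vector along a boundary ray of $Y_i$, and let $\nu$ be the outer normal there. For $\rho/4<u<\rho/2$ and $0<v<\rho/2$, the vector $z=u\tau-v\nu$ lies in $Y_i\cap B_\rho$. Put $n=\lceil8R/\rho\rceil$. If $x\in A_i$ and $x\cdot\nu>nv$, then $x\in B_R$, and $x+nz$ lies outside $B_R\cup Y_i$. Since $\omega_i$ is subadditive,
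$$|\{x\in A_i:x\cdot\nu>nv\}|\le\omega_i(nz)\le n\,\omega_i(z).$$
Integrating in $v$ and averaging in $u$, we get $\int_{A_i}(x\cdot\nu)_+\le Cn^2\rho^2D\le CR^2D$. Finally, $\dist(x,Y_i)\le2(x\cdot\nu)_+$ for at least one of the two rays.
\end{proof}

\begin{remark}
Every kernel is a superposition of the functions $k_\rho$. Hence, for every kernel, the triple cone is minimal under bounded perturbations with three labels. This includes fractional perimeters of all orders in $(0,1)$.
\end{remark}

\section{Almost minimal partitions}

In this section, we adapt the regularity theory of planar clusters (see \cite{Mag}). The constants must not depend on the number of cells. We call $\ell$ \textit{$\Lambda$-minimal} if
$$E(\ell)-E(\ell')\le\Lambda\,|\{\ell\neq\ell'\}|$$
whenever $\ell'=\ell$ outside a bounded set. The first lemma is a nonlocal form of the infiltration lemma \cite{Leon}.

\begin{lemma}\label{lem:inf}
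There is $c_0>0$ with the following property. Let $\ell$ be $\Lambda$-minimal, $\Lambda R\le c_0$, and $\rho\le c_0R$. Let $Z$ be the complement of a union of one, two, or three cells. If $|Z\cap B_R|\le c_0R^2$, then $|Z\cap B_{R/2}|=0$.
\end{lemma}
\begin{proof}
For $u\le R$ put $Z_u=Z\cap B_u$ and $m(u)=|Z_u|$. Adding $Z_u$ to one of the given cells $A_j$, we find that $I_\rho(Z_u,A_j)\le I_\rho(Z_u,Z\setminus B_u)+\Lambda m(u)$. Summing over $j$ gives
$$P_\rho(Z_u)\le4I_\rho(Z_u,Z\setminus B_u)+3\Lambda m(u).$$
By \eqref{eq:iso}, the last term can be absorbed, and we obtain
$$\min\left(m(u)^{1/2},\frac{m(u)}\rho\right)\le C\min\left(\frac{m(u+\rho)-m(u)}{\rho},\frac{m(u)\,m(u+\rho)}{\rho^3}\right).$$
Suppose that $m(R/2)>0$. The second bound on the right implies $m(u)\ge c\rho^2$ for $u\ge R/2+\rho$. For such $u\le R$, the first bound implies $m(u+\rho)^{1/2}\ge m(u)^{1/2}+c\rho$. Hence $m(R)\ge cR^2$, which is impossible for small $c_0$.
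\end{proof}

We call $\ell$ \textit{$(\eps,r)$-regular} if for every $x\in\R^2$ there is a cone $Y$, with arbitrary vertex, such that
$$\dist(y,Y_{\ell(y)})\le\eps r\qquad\text{for almost every }y\in B(x,1000r).$$
In particular, only the labels of $Y$ occur in this disc.

\begin{prop}\label{prop:reg}
For every $\eps>0$ there is $\theta>0$ such that every $\Lambda$-minimal labelling is $(\eps,r)$-regular, provided that $\Lambda r\le\theta$ and $\rho\le\theta r$.
\end{prop}
\begin{proof}
Otherwise, after scaling and translating, there are $\Lambda_n$-minimal labellings $\ell_n$ with $\Lambda_n\to0$ and $\rho_n\to0$ for which the conclusion fails at $x=0$, $r=1$.

Comparison with a labelling that is constant on $B_{R+1}$ gives $E(\ell_n;B_R)\le C_R$. By \eqref{eq:iso}, the areas $m_i$ of the cells inside $B_R$ satisfy $\sum_i\min(m_i^{1/2},m_i/\rho_n)\le C_R$. So the cells with $m_i\le t$ occupy an area of at most $C_R\max(t^{1/2},\rho_n)$ in $B_R$.

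We use the following consequence of \cite{Pon,Pon2}. A sequence of sets with locally bounded $P_{\rho_n}$-energies is precompact in $L^1_{\rm loc}$, and in every open disc the perimeter of a limit is at most the lower limit of the energies. After renaming the labels and passing to a diagonal subsequence, $\ell_n$ therefore converges locally in measure to a Caccioppoli partition $Y$. Its interface $\Sigma$ satisfies $|\Sigma\cap B_R|\le\liminf E(\ell_n;B_R)$.

Let $Y'$ be a Caccioppoli partition with interface $\Sigma'$ that agrees with $Y$ outside $B_R$, and let $R'>R$. We compare $\ell_n$ with the labelling equal to $Y'$ in $B_u$ and to $\ell_n$ outside. The joint costs at most $C\rho_n^{-1}|\{\ell_n\neq Y\}\cap B_{u+2\rho_n}\setminus B_u|$, and the average of this quantity over $u\in(R,R')$ tends to zero. Also, $E(Y';B_{u+\rho_n})\le|\Sigma'\cap B_{u+2\rho_n}|$. Letting $n\to\infty$ and $R'\to R$, we see that $Y$ minimises length under compactly supported changes.

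The interface of such a partition is locally a finite union of segments that meet in threes at angles $2\pi/3$ (see \cite{DF} and \cite[Chapter 30]{Mag}). The ratio $|\Sigma\cap B(x,R)|/R$ is nondecreasing in $R$. Its limit is at most $3$, since a blow-down is a minimal cone. If $\Sigma$ has a junction $x$, the ratio is constant, and $Y$ is a triple cone. Otherwise $\Sigma$ consists of at most one line. Thus $Y$ is a cone.

For large $n$, Lemma \ref{lem:inf} applies in every disc $B(y,\eps/2)$ with $y\in B_{1000}$, to the labels that $Y$ takes in that disc. Only these labels then occur in $\ell_n$ on $B(y,\eps/4)$. This is the desired contradiction.
\end{proof}

\section{Polygonal networks}

We now replace a regular labelling by a polygonal one. The idea is to flatten the interface in some well-chosen thin strips and to apply Proposition \ref{prop:cone} between them.

Consider the strips $S=\{|x_1|<5\rho\}$ and $S'=\{|x_1|<4\rho\}$, and let $b\ge\rho$. Let $B$ be a set that contains $S\cap\{x_2<-b\}$ and is disjoint from $S\cap\{x_2>b\}$. For a unit vector $\nu$ with $|\nu-(0,1)|\le1/10$, we put
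$$X_\nu(S)=\iint_{S\times S}k_\rho(x-x')\,\iota_B(x,x')\dd x\dd x',$$
where the inversions refer to $f(x)=x\cdot\nu$.

\begin{lemma}\label{lem:strip}
There is a half-plane $\Pi=\{x\cdot\nu<t\}$ with $|t|\le2b$ such that $B'=(B\setminus S')\cup(\Pi\cap S')$ satisfies
$$E(\one_{B'})-E(\one_B)\le C\,\frac b\rho\,X_\nu(S),\qquad\int_{(B\triangle\Pi)\cap S}|x\cdot\nu-t|\dd x\le Cb^2X_\nu(S).$$
\end{lemma}
\begin{proof}
Let $p(y)$ be the proportion of the segment $S\cap\{x\cdot\nu=y\}$ that lies in $B$. Choose $t\in[-2b,2b]$ to maximise $\int_0^t(p-\frac12)$. Then $\int_t^y(1-p)\ge(y-t)/2$ for $y>t$, and $\int_y^tp\ge(t-y)/2$ for $y<t$. With $\Omega(u)=\int p(y)(1-p(y-u))\dd y$, the first of these inequalities yields
\begin{align*}
\int_t^\infty p(y)\min(y-t,\rho)\dd y&\le2\iint_{t<y'<y<2b}p(y)(1-p(y'))\min\left(1,\frac\rho{y-t}\right)\dd y'\dd y\\
&\le2\int_0^{4b}\min\left(1,\frac\rho u\right)\Omega(u)\dd u .
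\end{align*}
The second one yields the same bound for $1-p$ on $y<t$. The function $\Omega$ is subadditive, because $p(1-p'')\le p(1-p')+p'(1-p'')$ on $[0,1]^3$. Hence $\int_0^{2^j\rho}\Omega\le4^j\int_0^\rho\Omega$, and a dyadic decomposition gives
$$I:=\int_{(B\triangle\Pi)\cap S}\min(|x\cdot\nu-t|,\rho)\dd x\le Cb\int_0^\rho\Omega .$$
The inversions in $S\times S$ with $(x-x')\cdot\nu<\rho$ have measure at least $\rho^2\int_0^\rho\Omega$, and they satisfy $|x-x'|<12\rho$. If we divide $[x,x']$ into twelve equal parts, the endpoints of one part form an inversion. After a linear change of variables, this shows that $\rho^2\int_0^\rho\Omega\le C\rho^3X_\nu(S)$. Thus $I\le Cb\rho X_\nu(S)$, which implies the second assertion.

Consider an inversion of $B'$, at distance less than $\rho$, which is not an inversion of $B$. Since $\Pi$ has no inversions, one of its points, say $x$, lies in $(B\triangle\Pi)\cap S\setminus S'$, and the $\nu$-coordinate of the other lies between $t$ and $x\cdot\nu$. These pairs have measure at most $C\rho I$. The first assertion now follows from \eqref{eq:flat}.
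\end{proof}

A \textit{network} is a finite plane graph $\Gamma$ with straight edges, called \textit{segments}, in which every vertex has degree two or three. The vertices of degree three are its \textit{junctions}, and the components of $\R^2\setminus\Gamma$ are its \textit{faces}.

\begin{prop}\label{prop:net}
Let $\eps>0$ be smaller than a suitable absolute constant, and let $\rho\le\eps r$. Let $\ell$ be $(\eps,r)$-regular and equal to $0$ outside a bounded set. Then there are a network $\Gamma$ with $V$ junctions and a partition of the plane into sets $A_F$, indexed by the faces, with the following properties (up to null sets).
\begin{enumerate}
\item[(a)] Every segment has length at least $r$ and separates two different faces. The label is constant on each $A_F$, and two such sets with the same label are more than $\rho$ apart.
\item[(b)] The set $A_F\triangle F$ lies within distance $r$ of $\partial F$, and $|A_F|\le(1+C\eps)|F|$.
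\item[(c)] For $F\neq F'$ we have $I_\rho(A_F,A_{F'})\ge(1-C\eps)|\partial F\cap\partial F'|$.
\item[(d)] With $d_F=\int_{A_F\triangle F}\dist(x,\partial F)\dd x$, we have
$$E(\ell)\ge|\Gamma|-\gamma\rho V+cr^{-2}\sum_Fd_F .$$
\end{enumerate}
\end{prop}
\begin{proof}
\textit{Construction.} Let $\Sigma$ be the set of points that have no neighbourhood on which $\ell$ is essentially constant. In each disc of radius $999r$, it is $C\eps r$-close to the interface of the approximating cone. So the vertices of the triple cones in these discs form groups of diameter $C\eps r$, which are more than $500r$ apart. Choose one vertex $v$ from each group. Along each of its three rays, choose a point of $\Sigma$ at distance $10r+O(\eps r)$ from $v$. Enlarge the set of these points to a maximal $10r$-separated subset of $\Sigma\setminus\bigcup_vB(v,9r)$, whose elements we call \textit{gates}. Consecutive gates along $\Sigma$ are at most $21r$ apart.

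Around a gate $g$ take the square of side $2r$ that is aligned with the approximating line. Only two labels occur in it, and they are as in Lemma \ref{lem:strip} with $b=C\eps r$. The middle half of the square contains at least $r/(20\rho)$ disjoint transversal strips of width $10\rho$. Choose a strip $S_g$ and a direction $\nu$ for which $X_\nu(S)$ is least, and call this least value $X_g$. Apply Lemma \ref{lem:strip} at every gate. We obtain a labelling $\ell_1$ with
\begin{equation}\label{eq:l1}
E(\ell_1)\le E(\ell)+C\eps\,\frac r\rho\sum_gX_g .
\end{equation}
Let $p_g$ be the point where the new straight interface crosses the axis of $S_g$.

These axes cut the $r/2$-neighbourhood of $\Sigma$ into \textit{pieces} $U$. Each piece has two or three points $p_g$ on its boundary. In the first case, let $\Gamma_U$ be the segment joining them and put $V_U=0$. In the second case they form an almost equilateral triangle. Then let $\Gamma_U$ be their Steiner tree, whose angles are $2\pi/3$, and put $V_U=1$. Prolonging $\Gamma_U$ by a set of rays $\mathcal R_U$, we obtain the interface of a cone $Y^U$, which we label in accordance with $\ell$.

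Let $\Gamma=\bigcup_U\Gamma_U$. The labelling that equals $Y^U$ on each $U$ and $\ell$ elsewhere has interface $\Gamma$, so it assigns a label to each face. For almost every $x$, exactly one face $F(x)$ within distance $C\eps r$ of $x$ has the label $\ell(x)$. We put $A_F=\{x:F(x)=F\}$. Properties (a) and (b) follow from the construction, if we note that $|F|\ge cr|\partial F|$.

\textit{Proof of} (c). Take a segment $[0,\lambda]\times\{0\}$, with $F$ below and $F'$ above. Consider the rectangle $Q=(C_1\eps r,\lambda-C_1\eps r)\times(-C_2\eps r,C_2\eps r)$. For suitable $C_1$ and $C_2$, the rectangles of different segments are disjoint, and the $\rho$-neighbourhood of $Q$ is covered by $A_F\cup A_{F'}$. For $z\in B_\rho$ with $z_2>0$, we have
$$|\{x\in Q\cap A_F:x+z\in A_{F'}\}|\ge|Q\cap A_F|-|(Q+z)\cap A_F|\ge\lambda z_2-C\eps r|z| .$$
It remains to integrate against $k_\rho$ and to sum over the segments.

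\textit{Proof of} (d). Let $\ell_U$ equal $\ell_1$ on $U$ and $Y^U$ elsewhere, and let $D_U=E(\ell_U)-E(Y^U)\ge0$. Near $p_g$, the interface of $\ell_U$ consists of a straight arc $\Gamma'$ in $U$ and a ray of $\mathcal R_U$. Outside the discs $B(p_g,\rho)$ we have $e_{\ell_U}-\bar e_{\mathcal R_U}=e_{\ell_1}\one_U$. Inside such a disc we have $e_{\ell_U}-\bar e_{\mathcal R_U}\le\bar e_{\Gamma'}$, and the symmetry about $p_g$ gives
$$\int_{B(p_g,\rho)}\bar e_{\Gamma'}=\frac12\int_{B(p_g,\rho)}e_{\ell_1}=\int_{B(p_g,\rho)\cap U}e_{\ell_1} .$$
Therefore, by Lemma \ref{lem:hex},
\begin{equation}\label{eq:piece}
E(\ell_1;U)\ge\int(e_{\ell_U}-\bar e_{\mathcal R_U})=|\Gamma_U|-\gamma\rho V_U+D_U .
\end{equation}

Let $U$ and $U'$ be the pieces that meet at $p_g$. The strips at $g$ other than $S_g$ were not changed, and each of them crosses the interface inside $U$ or $U'$. For those crossing $U$, take $\nu$ normal to the relevant segment of $\Gamma_U$, and let $i,j$ be the labels on its two sides. When $Y^U$ is centred at the origin, the sets $Y_i^U$ and $-Y_j^U$ cover the half-plane on the side of $i$. So every inversion in these strips is counted in the first inequality of \eqref{eq:cone} for $\ell_U$, with the label $i$ or $j$. The same holds for $U'$. By the choice of $X_g$,
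\begin{equation}\label{eq:Xg}
X_g\le C\,\frac\rho r\,(D_U+D_{U'}) .
\end{equation}
Each piece has at most three gates. For small $\eps$, the estimates \eqref{eq:l1}, \eqref{eq:piece}, and \eqref{eq:Xg} give
$$E(\ell)\ge|\Gamma|-\gamma\rho V+\frac12\sum_UD_U .$$

Since $\sum_Fd_F\le2\int\dist(x,F(x))\dd x$, it remains to bound this integral by $Cr^2\sum_UD_U$. For $\ell_1$ in place of $\ell$, this is the second inequality of \eqref{eq:cone} with $R=30r$. The two labellings differ only in the strips $S_g$. On a line parallel to the axis of $S_g$, let $\Gamma$ and the interface of $\ell_1$ be at heights $y_0$ and $y_1$, and let $B$ be the section of the lower cell of $\ell$. Treating the points with $|y-y_0|\le2|y_0-y_1|$ separately, we get
$$\int_{B\triangle(-\infty,y_0)}|y-y_0|\dd y\le2\int_{B\triangle(-\infty,y_1)}|y-y_1|\dd y+4(y_0-y_1)^2 .$$
After integration across the strip, the first term is controlled by Lemma \ref{lem:strip} and \eqref{eq:Xg}, and the second by the bound for $\ell_1$.
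\end{proof}

\section{Hexagonal inequality}

Consider a closed, piecewise smooth curve of length $L$ and signed area $a$, with $n\ge2$ marked points. Let $x_j$ be the signed area between its $j$th arc and the corresponding chord, counted positively for an outward bulge. Let $T$ be the sum of the numbers $x_j$, each truncated to $[-\frac12,\frac12]$. The following result is the main tool of Hales.

\begin{lemma}[Theorem 4, \cite{Hales}]\label{lem:hales}
If $a\ge2\pi/(\sqrt3\,n^2)$, then
$$L+\frac h2\,T+0.0505\,(n-6)\ge h\min(1,a),$$
with equality only for the regular hexagon of unit area, marked at its vertices.
\end{lemma}

An arc of length $\lambda$ has $|x_j|\le\lambda^2/(2\pi)$, and $\min(\frac12,\frac{\lambda^2}{2\pi})\le\lambda/\sqrt{4\pi}$. So every marked curve, with either orientation, satisfies
\begin{equation}\label{eq:crude}
L+\frac h2\,T\ge0.4\,L .
\end{equation}

We need a stable form of Lemma \ref{lem:hales} in which the corner of $\min(1,a)$ is rounded off (compare \cite{CM,CDM}). Let $q(a)=1+\frac12(a-1)-(a-1)^2$ for $|a-1|\le1/10$, and continue $q$ affinely to a $C^1$ function. For $\eta>0$ and $a\ge0$ put
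$$\varphi(a)=\min\{(1+\eta)a,\ 1+\eta,\ q(a)\},\qquad\Delta=L+\frac h2\,T+0.0505\,(n-6)-h\varphi(a).$$
The function $\varphi$ is concave and nondecreasing, $\varphi(0)=0$, and $\varphi=q$ near $1$.

\begin{lemma}\label{lem:stable}
There is $\eta\in(0,1/100)$ such that every marked curve with $a\ge(1-6\eta)\,2\pi/(\sqrt3\,n^2)$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $\Delta\ge c\,(1+L)$.
\item[(ii)] We have $n=6$, $L\le4$, and $\Delta\ge c\,\xi^2$ for some $\xi\in[0,10^{-3}]$ such that the marked points and the arcs lie within distance $\xi$ of the corresponding vertices and sides of a hexagon congruent to $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
First suppose that $n=6$, that the marked points are within a small absolute distance $t_0$ of the vertices of a copy of $H$, in positive order, and that $L\le h+t_0$. Let $L_0$ and $a_0$ be the perimeter and the area of the hexagon of chords. Then $T=\sum x_j=a-a_0$. Among arcs with a given chord and signed area, the circular one is the shortest. If the chord has length $\lambda$, this arc has length $\lambda+(6+o(1))x_j^2/\lambda^3$. Since $6/(h/6)^3>25$, we get
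$$T^2\le6\sum x_j^2\le0.3\,(L-L_0).$$
Moreover, $\sqrt{a_0}\ge1+\frac12(a_0-1)-\frac16(a_0-1)^2$, so $\sqrt{a_0}+\frac12T-q(a)\ge\frac23(a-1)^2-\frac13T^2$. Hence, for every $\eta$,
$$\Delta\ge\frac12(L-L_0)+(L_0-h\sqrt{a_0})+(a-1)^2 .$$
Each arc lies within $C\sqrt{L-L_0}$ of its chord. By the quantitative isoperimetric inequality for polygons \cite{IN,CM}, the marked points lie within $C(L_0-h\sqrt{a_0})^{1/2}$ of the vertices of a regular hexagon. As $|a_0-1|\le|a-1|+|T|$, we obtain (ii).

Now suppose that the lemma fails for all $\eta=1/m$ with $m$ large. Then there are curves, not of the above kind, with $\Delta\le(1+L)/m$. By \eqref{eq:crude}, their values of $L$ and $n$ are bounded. After translations and along a subsequence, $n$ is constant, and $L$, the marked points, and the areas $x_j$ converge. Join the limit points by circular arcs with the limit areas, allowing segments and full circles. The resulting curve has length at most $\lim L$. Since $\limsup\varphi(a)\le\min(1,\lim a)$, it gives equality in Lemma \ref{lem:hales}, and $\lim L=h$. So the curves are of the first kind for large $m$, a contradiction.
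\end{proof}

From now on, $\eta$ and $\varphi$ are fixed as in Lemma \ref{lem:stable}.

\section{Nonlocal honeycomb theorem}

As in \cite{Hales}, we state the result for cells of area at most one and count the boundary of the exterior as well. For a kernel $K$ we write $m_K=\int_0^{\rho_0}t^2K(t)\dd t$.

\begin{theorem}\label{thm:main}
There are absolute constants $\rho_0,\delta_0\in(0,1/2)$ such that the following holds for every kernel with $K(\rho_0)\le\delta_0m_K$. Let $A_1,A_2,\dots$ be disjoint measurable subsets of the plane with $|A_i|\le1$ and finite total area, and let $A_0$ be the complement of their union. Then
$$\sum_{i\ge0}P_K(A_i)\ge\sum_{i\ge1}|A_i|\left(P_K(H)+\delta_0m_K\,\alpha(A_i)^2\right).$$
\end{theorem}

We replace the constraint on the areas by a reward for each cell. The reward also contains the long-range part of the kernel. Let $W\colon\R^2\to[0,1]$ be radial and measurable, and put $J(A)=\int_A\int_AW(x-y)\dd y\dd x$. Let $\bar\psi$ be the mean of $W*\one_H$ over $\partial H$. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ near $1$ and is supported in an open interval on which $\varphi=q$. For $\delta>0$ we define
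\begin{align*}
\Theta(A)&=\alpha(A)^2+J(A)-J(H)-2\bar\psi\,(|A|-1),\\
\Phi(A)&=h\varphi(|A|)+\zeta(|A|)\left(\delta\,\Theta(A)-4\gamma\rho\right).
\end{align*}
The second term of $\Phi$ is bounded by $C(\rho+\delta)$ and is $C(\rho+\delta)$-Lipschitz for the distance $|A\triangle A'|$, uniformly in $W$. The function $\varphi$ has a corner to the left of the support of $\zeta$. Hence
$$\varphi(a)+\varphi(a')-\varphi(a+a')\ge c\min(a,a',1)\qquad\text{if }a+a'\ge\min\operatorname{supp}\zeta .$$
It follows that, for small $\rho$ and $\delta$, the function $\Phi$ is nonnegative, bounded, $4$-Lipschitz, and subadditive on disjoint sets.

\begin{prop}\label{prop:reward}
There are $\rho_0,\delta_0\in(0,1/2)$ such that for all $\rho\le\rho_0$, $\delta\le\delta_0$, all $W$ and $N$, and every labelling with $|\{\ell\neq0\}|<\infty$,
$$\mathcal F(\ell):=2E(\ell)-\sum_{i=1}^N\Phi(A_i)\ge0 .$$
\end{prop}
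\begin{proof}
We choose $\eps$, then $r$, and then $\rho_0$ and $\delta_0$, each sufficiently small. Suppose that $\mathcal F$ takes a negative value.

\textit{Step 1: a regular counterexample.} We use a selection argument in the spirit of \cite{CL}. The labellings in question form a complete metric space for the distance $|\{\ell\neq\ell'\}|$, and $\mathcal F$ is continuous and bounded below. By Ekeland's principle \cite{Eke}, there is $\ell$ with $\mathcal F(\ell)<0$ and
\begin{equation}\label{eq:eke}
\mathcal F(\ell)\le\mathcal F(\ell')+\eta\,|\{\ell\neq\ell'\}|\qquad\text{for all }\ell' .
\end{equation}
Then $\ell$ is $5$-minimal. It vanishes outside a bounded set by Lemma \ref{lem:inf}, and it is $(\eps,r)$-regular by Proposition \ref{prop:reg}. Let $\Gamma$ be the network from Proposition \ref{prop:net}. It is nonempty, since $\mathcal F(0)=0$. Let $N'$ be the number of its bounded faces. We write $\sum'$ for a sum over these faces.

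By (a), the boundary of each face consists of disjoint simple closed curves. We mark all junctions, and two points on each component of $\Gamma$ without junctions. Every boundary curve then has at least two marks. For a bounded face $F$, let $n_F$, $a_F$, and $\Delta_F$ be the values of $n$, $a$, and $\Delta$ for its outer boundary. A component of $\Gamma$ with $v$ junctions has $v/2+1$ bounded faces, by Euler's formula. Therefore
\begin{equation}\label{eq:euler}
V\le2N',\qquad{\sum}'(n_F-6)\le0 .
\end{equation}

\textit{Step 2: the hexagonal inequality.} By the isoperimetric inequality, the outer boundary of $F$ has an arc of length at least $\sqrt{4\pi a_F}/n_F$. Let $F'$ be the face on its other side, and give $A_F$ the label of $A_{F'}$. By (a), the energy drops by at least $I_\rho(A_F,A_{F'})$. Since $\varphi$ is nondecreasing, \eqref{eq:eke} gives $2I_\rho(A_F,A_{F'})\le(1+2\eta)h|A_F|$. By (b) and (c), for small $\eps$,
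$$\frac{2\sqrt{4\pi a_F}}{n_F}\le(1+3\eta)\,h\,a_F .$$
As $h^2=8\sqrt3$, the hypothesis of Lemma \ref{lem:stable} holds.

We call a face \textit{good} if it is bounded, has no holes, and its boundary satisfies (ii) in that lemma. We then denote the number and the hexagon in (ii) by $\xi_F$ and $H_F$. For all other faces, including the unbounded one, we put $\xi_F=1$.

Each arc occurs in two boundary curves with opposite orientations, so the quantities $T$ add up to zero. Let $L'_F$ be the length of the boundary curves of $F$ other than the outer one, and put $\Delta_F=0$ for the unbounded face. From \eqref{eq:crude}, \eqref{eq:euler}, and $a_F\ge|F|$ we obtain
\begin{equation}\label{eq:sum}
2|\Gamma|-h\,{\sum}'\varphi(|F|)\ge\sum_F(\Delta_F+0.4\,L_F')\ge cr\sum_F\xi_F^2\,(1+|\partial F|).
\end{equation}
In the last step we used Lemma \ref{lem:stable} and the fact that $L_F'$ is zero or at least $r$.

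\textit{Step 3: the areas.} For $t\le r$, the $t$-neighbourhood of $\partial F$ has area at most $Ct|\partial F|$. With (b), this gives
\begin{equation}\label{eq:L1}
|A_F\triangle F|^2\le C\,|\partial F|\,d_F .
\end{equation}
Note that $\sum_F\int(\one_{A_F}-\one_F)=0$, and that the right derivative of $\varphi$ satisfies $|\varphi'(|F|)-\frac12|\le C\xi_F$ for bounded $F$. By concavity,
$${\sum}'\left(\varphi(|A_F|)-\varphi(|F|)\right)\le C\sum_F\xi_F\,|A_F\triangle F|\le\sum_F\left(\lambda r^{-2}d_F+\frac C\lambda\,r^2\xi_F^2\,|\partial F|\right)$$
for every $\lambda>0$. For a small absolute $\lambda$, the first term is absorbed by (d). For small $r$, the second is absorbed by \eqref{eq:sum}. We now fix $r$, which thereby becomes an absolute constant. Using (d), \eqref{eq:euler}, and \eqref{eq:sum}, we arrive at
\begin{equation}\label{eq:D}
2E(\ell)\ge h\,{\sum}'\varphi(|A_F|)-4\gamma\rho N'+c\,\mathcal D,\qquad\mathcal D=\sum_F\left(\xi_F^2\,(1+|\partial F|)+d_F\right).
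\end{equation}

\textit{Step 4: the remaining terms.} We claim that
\begin{equation}\label{eq:claim}
{\sum}'\left(1-\zeta(|A_F|)\right)\le C\mathcal D,\qquad{\sum}'\zeta(|A_F|)\,\Theta(A_F)\le C\mathcal D .
\end{equation}
For a good face, let $F_0$ be the hexagon formed by its chords. Both $F\triangle H_F$ and $F_0\triangle H_F$ lie within $\xi_F$ of $\partial H_F$. So \eqref{eq:L1} gives
\begin{equation}\label{eq:good}
|A_F\triangle H_F|^2+\int_{A_F\triangle F_0}\left(\dist(x,\partial H_F)+\xi_F\right)\dd x\le C(\xi_F^2+d_F).
\end{equation}
This implies the first bound in \eqref{eq:claim}.

Let $\mathcal G$ be the set of good faces whose six neighbours are good. Since segments have length at least $r$, we have $\sum_{F\notin\mathcal G}(1+|\partial F|)\le C\mathcal D$. So it is enough to prove that $\sum_{F\in\mathcal G}\Theta(A_F)\le C\mathcal D$. The function $\psi_F=W*\one_{H_F}-\bar\psi$ is bounded by $1$ and is $h$-Lipschitz. Expanding $J$ at $H_F$, we get
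$$\Theta(A_F)\le2\int\psi_F\,(\one_{A_F}-\one_{H_F})+2|A_F\triangle H_F|^2 .$$
On each side of $H_F$, the function $\psi_F$ is even about the midpoint and has mean zero. It is therefore orthogonal to affine functions on that side. The sides of $F_0$ are graphs of affine functions of size $O(\xi_F)$ over these sides, and the corners contribute an area $O(\xi_F^2)$. Hence $\int\psi_F(\one_{F_0}-\one_{H_F})=O(\xi_F^2)$.

On $\partial H_F$, the value of $\psi_F$ is $u(t)$, where $t\le h/12$ is the distance to the nearest vertex and $u$ is a Lipschitz function independent of $F$. Continue $u$ as a constant for $t>h/12$. Let $\psi(x)$ be the value of $u$ at the distance from $x$ to the nearest junction of $\Gamma$. For $F\in\mathcal G$, the face and its neighbours are close to seven cells of a honeycomb, so the junction nearest to a point of $\partial H_F$ is a vertex of $F_0$. Consequently,
$$|\psi_F(x)-\psi(x)|\le C\left(\dist(x,\partial H_F)+\xi_F\right),$$
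and \eqref{eq:good} yields
$$\sum_{F\in\mathcal G}\Theta(A_F)\le2\int\psi\sum_{F\in\mathcal G}(\one_{A_F}-\one_F)+2\int\psi\sum_{F\in\mathcal G}(\one_F-\one_{F_0})+C\mathcal D .$$
The first sum on the right equals $-\sum_{F\notin\mathcal G}(\one_{A_F}-\one_F)$, whose $L^1$ norm is at most $C\mathcal D$ by (b). In the second sum, $\one_F-\one_{F_0}$ is the sum of the winding numbers of the six loops formed by an arc and its chord. These cancel for every arc shared by two faces of $\mathcal G$. There remain at most $C\mathcal D$ loops, each with a winding number of bounded $L^1$ norm. This proves \eqref{eq:claim}.

Each of $A_1,\dots,A_N$ is a union of sets $A_F$ with $F$ bounded. Since $\Phi$ is nonnegative and subadditive, $\sum_{i=1}^N\Phi(A_i)\le\sum'\Phi(A_F)$. By \eqref{eq:D} and \eqref{eq:claim},
$$\mathcal F(\ell)\ge(c-C\rho-C\delta)\,\mathcal D\ge0$$
for small $\rho_0$ and $\delta_0$. This contradiction completes the proof.
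\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $|A|=a\le1$. We have $\varphi(a)-a\ge ca(1-a)$, $|\zeta(a)-a|\le Ca(1-a)$, and
$$\left|\zeta(a)\Theta(A)-\left(a\,\alpha(A)^2+J(A)-aJ(H)\right)\right|\le Ca(1-a).$$
Decrease $\rho_0$ and $\delta_0$ if necessary, and let $N\to\infty$ in Proposition \ref{prop:reward}. Together with Lemma \ref{lem:hex}, this gives for all $\rho\le\rho_0$
\begin{equation}\label{eq:rho}
\sum_{i\ge0}P_\rho(A_i)\ge\sum_{i\ge1}\Big(|A_i|P_\rho(H)+\delta_0\left(|A_i|\,\alpha(A_i)^2+J(A_i)-|A_i|J(H)\right)\Big).
\end{equation}

We may assume that $m_K>0$. Since $K$ is nonincreasing, $(K(|z|)-K(\rho_0))_+=\int k_\rho(z)\dd\mu(\rho)$ almost everywhere, for a measure $\mu$ on $(0,\rho_0]$. Integrating against $(z_1)_+$, we find its mass
$$\|\mu\|=2\int_0^{\rho_0}t^2\left(K(t)-K(\rho_0)\right)\dd t\ge m_K .$$
Thus $W(z)=\min(K(|z|),K(\rho_0))/(\delta_0\|\mu\|)$ is integrable and takes values in $[0,1]$. For sets of finite area,
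$$P_K(A)=\int P_\rho(A)\dd\mu(\rho)+\delta_0\|\mu\|\left(|A|\,\|W\|_{L^1}-J(A)\right),$$
while $P_K(A_0)\ge\int P_\rho(A_0)\dd\mu(\rho)$. Integrating \eqref{eq:rho} with respect to $\mu$ proves the theorem.
\end{proof}

For periodic partitions the boundary term disappears. The case $N=1$ below is the problem of the optimal lattice tiling.

\begin{corollary}
Let $K$ be a nonzero kernel that satisfies \eqref{eq:cond}. Let $A_1,\dots,A_N$ be measurable sets of unit area whose translates by a lattice form a partition of the plane. Then
$$\frac1N\sum_{i=1}^NP_K(A_i)\ge P_K(H)+\frac{\delta_0m_K}{N}\sum_{i=1}^N\alpha(A_i)^2 .$$
In particular, the left-hand side equals $P_K(H)$ only for the regular honeycomb, up to null sets.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to the intersections of all the translates with a large square $Q$, and divide by $|Q|$. Since $P_K(Q)=o(|Q|)$, periodicity gives the inequality in the limit. A tiling by copies of $H$ is a regular honeycomb.
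\end{proof}

\section{Jittered sampling}

We return to the sphere. The infimum below is taken over all measurable equal-area partitions, with no bound on the diameters of the cells.

\begin{theorem}\label{thm:sphere}
Let $s_0=\sqrt{4\pi}\,\rho_0$, with $\rho_0$ from Theorem \ref{thm:main}. For every $0<s\le s_0$, jittered sampling on $\mathbb S^2$ satisfies
$$\lim_{N\to\infty}\ \inf_{\mathcal A}\ \mathbb E[G_{s,N}]=\frac{\sqrt[4]{12}}{6\pi^{3/2}}\,s^3-\frac{9-\sqrt3\,\pi}{192\pi^2}\,s^4 .$$
\end{theorem}
\begin{proof}
Rescale the sphere to have area $N$, and put $\rho=s/\sqrt{4\pi}$. Then $N\,\mathbb E[G_{s,N}]$ is the measure of the set of ordered pairs of points that lie in different cells at distance less than $\rho$. Let $M_\rho=\frac23\rho^3P_\rho$ be the planar nonlocal perimeter for the kernel $\one_{(0,\rho)}$, which satisfies \eqref{eq:cond}. By Lemma \ref{lem:hex}, the claimed limit is $M_\rho(H)$.

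Fix $\eps>0$ and a square $Q$ centred at the origin. For large $N$, the inverse of Lambert's azimuthal equal-area projection maps $Q$ into the sphere with Lipschitz constant at most $1+\eps$. Rotate $\mathcal A$ and pull it back to $Q$. We obtain cells of area at most one, to which we apply Theorem \ref{thm:main} with the range $\rho'=\rho/(1+\eps)$. Averaging over all rotations gives
$$|Q|\,M_{\rho'}(H)\le|Q|\,\mathbb E[G_{s,N}]+2M_{\rho'}(Q).$$
Letting $N\to\infty$, then $|Q|\to\infty$ and $\eps\to0$, we get the lower bound.

For the upper bound, cover all but a proportion $\eps$ of the unit sphere by finitely many disjoint caps. Take them so small that their equal-area charts are $(1+\eps)$-bi-Lipschitz. After rescaling, use as cells the images of those hexagons of a planar honeycomb that fit into the charts. The rest of the sphere has integer area at most $\eps N+o(N)$, and we divide it arbitrarily into cells of unit area. Each of these contributes at most $\pi\rho^2$ to $N\,\mathbb E[G_{s,N}]$. Hence
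$$\mathbb E[G_{s,N}]\le M_{(1+\eps)\rho}(H)+\pi\rho^2\eps+o(1),$$
and we let $\eps\to0$.
\end{proof}

The optimal coefficient of $s^3$ is thus $0.0557\ldots$, compared with $1/(6\pi)=0.0530\ldots$ from the cap bound. For Leopardi's partition, Lemmas 5 and 7 of \cite{Man} give $1/(3\pi^{3/2})=0.0598\ldots$ (the value $1/(8\pi^2)$ in the last proposition there appears to be a misprint). The spherical ensemble has the limit $s^4/32+O(s^6)$, see \cite{AZ,Man}, so at small scales it remains more repulsive than the best jittered sampling. We do not know whether the hexagon is optimal for every $s$, or for fractional perimeters of every order.

\begin{thebibliography}{99}

\bibitem{AZ} K. Alishahi and M. Zamani. The spherical ensemble and uniform distribution of points on the sphere. \textit{Electron. J. Probab.}, 20, 2015.

\bibitem{BBF} B. Bogosel, D. Bucur, and I. Fragal\`a. The nonlocal isoperimetric problem for polygons: Hardy--Littlewood and Riesz inequalities. \textit{Math. Ann.}, 389, 2024.

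\bibitem{BPT} D. P. Bourne, M. A. Peletier, and F. Theil. Optimality of the triangular lattice for a particle system with Wasserstein interaction. \textit{Comm. Math. Phys.}, 329, 2014.

\bibitem{BVZ} Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. \textit{IEEE Trans. Pattern Anal. Mach. Intell.}, 23, 2001.

\bibitem{BGKZ} J. S. Brauchart, P. J. Grabner, W. Kusner, and J. Ziefle. Hyperuniform point sets on the sphere: probabilistic aspects. \textit{Monatsh. Math.}, 192, 2020.

\bibitem{Cab} X. Cabr\'e. Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory. \textit{Ann. Mat. Pura Appl.}, 199, 2020.

\bibitem{CDM} M. Caroccia, K. DeMason, and F. Maggi. On the emergence of almost-honeycomb structures in low-energy planar clusters. Preprint, 2025.

\bibitem{CM} M. Caroccia and F. Maggi. A sharp quantitative version of Hales' isoperimetric honeycomb theorem. \textit{J. Math. Pures Appl.}, 106, 2016.

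\bibitem{CFN} A. Cesaroni, I. Fragal\`a, and M. Novaga. Lattice tilings minimizing nonlocal perimeters. \textit{Commun. Contemp. Math.}, 2025.

\bibitem{CN1} A. Cesaroni and M. Novaga. Nonlocal minimal clusters in the plane. \textit{Nonlinear Anal.}, 199, 2020.

\bibitem{CN2} A. Cesaroni and M. Novaga. Periodic partitions with minimal perimeter. \textit{Nonlinear Anal.}, 243, 2024.

\bibitem{CL} M. Cicalese and G. P. Leonardi. A selection principle for the sharp quantitative isoperimetric inequality. \textit{Arch. Ration. Mech. Anal.}, 206, 2012.

\bibitem{DF} C. De Lellis and M. Focardi. Higher integrability of the gradient for minimizers of the 2d Mumford--Shah energy. \textit{J. Math. Pures Appl.}, 100, 2013.

\bibitem{Eke} I. Ekeland. On the variational principle. \textit{J. Math. Anal. Appl.}, 47, 1974.

\bibitem{Hales} T. C. Hales. The honeycomb conjecture. \textit{Discrete Comput. Geom.}, 25:1--22, 2001.

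\bibitem{IN} E. Indrei and L. Nurbekyan. On the stability of the polygonal isoperimetric inequality. \textit{Adv. Math.}, 276, 2015.

\bibitem{Leon} G. P. Leonardi. Infiltrations in immiscible fluids systems. \textit{Proc. Roy. Soc. Edinburgh Sect. A}, 131, 2001.

\bibitem{Leo} P. Leopardi. A partition of the unit sphere into regions of equal area and small diameter. \textit{Electron. Trans. Numer. Anal.}, 25, 2006.

\bibitem{Mag} F. Maggi. \textit{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

\bibitem{Man} M. Manskova. On the pair correlation statistics for determinantal point processes on the sphere. arXiv:2508.17952, 2025.

\bibitem{Pag} V. Pagliari. Halfspaces minimise nonlocal perimeter: a proof via calibrations. \textit{Ann. Mat. Pura Appl.}, 199, 2020.

\bibitem{Pon} A. C. Ponce. A new approach to Sobolev spaces and connections to $\Gamma$-convergence. \textit{Calc. Var. Partial Differential Equations}, 19, 2004.

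\bibitem{Pon2} A. C. Ponce. An estimate in the spirit of Poincar\'e's inequality. \textit{J. Eur. Math. Soc.}, 6, 2004.

\bibitem{Spec} The honeycomb conjecture for minimax spectral partitions. arXiv:2612.25114, 2026.

\end{thebibliography}

\end{document}
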